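# A Short Proof of Exact Recovery in Weighted Graph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Chen, Lim and Xu (2014). The setting is a clustered graph in which each node pair is observed independently with its own known error probability. The theorem states that a weighted convex program recovers the clusters exactly with high probability, provided the weights are bounded and the expected weighted signal exceeds an explicit threshold. The original proof relies on the matrix and scalar Bernstein inequalities. We replace both by one counting argument of a few lines, and verify optimality directly from the signs of the entries of one matrix. The only outside tools are Markov's inequality and the singular value decomposition. The recovery condition is unchanged, and its constant is explicit.

## 1. Introduction

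In many clustering problems, some observed edges and non-edges are more reliable than others. Chen, Lim and Xu (2014) proposed to weight each observation according to its reliability and then solve a convex program. Their Theorem 1 gives a condition for exact recovery that applies to any bounded weights, any distribution of the error probabilities, and any number of clusters of possibly unequal sizes. Their guarantee for likelihood-based weights is a corollary of it.

This paper gives a simpler proof of that theorem. Two properties of the noise matrix are needed: its spectral norm is small, and so is the sum of each row over each cluster. The original proof obtains the first from the matrix Bernstein inequality (Tropp, 2012), which rests on Lieb's concavity theorem. It obtains the second from the scalar Bernstein inequality.

We obtain both from a single computation. A $q$-th moment of either kind is a sum over sequences of $q$ nodes. After a suitable rescaling, a step to a new node costs $q/n$ and has at most $n$ choices. A step to an old node costs $1$ and has at most $q$ choices. The moment is therefore at most $(2q)^q$. For $q$ of order $\log n$, this crude bound gives exactly the order required by the theorem, in dense and sparse regimes alike.

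### 1.1. Related Work

**Convex graph clustering.** Exact recovery by convex relaxation has been studied by Chen, Sanghavi and Xu (2014), Chen and Xu (2016), and Hajek, Wu and Xu (2016), among others. Lim, Chen and Xu (2017) extend the weighted approach to general pairwise labels. The standard analysis, surveyed by Li, Chen and Xu (2021), combines an optimality certificate with a random matrix theorem and a separate scalar tail bound.

Our certificate is not new. The matrix $M$ in Section 4.1 is a multiple of the subgradient used by Chen, Lim and Xu (2014). We check directly the two properties of $M$ that matter, so the subdifferential of the nuclear norm and its tangent-space operators are not needed.

**The moment method.** Bounding a spectral norm by counting walks goes back to Wigner (1958), Füredi and Komlós (1981), and Vu (2007). The closest argument to ours is in Lu and Peng (2013, proof of Lemma 1). They too charge a variance only to steps that reach a new node, and they sum out the nodes in reverse order. To obtain the sharp constant they also enumerate the shapes of walks, and they assume that the total variance in a row is at least of order $b^2\log^4 n$, where $b$ bounds the entries. The theorem considered here allows this variance to be of order $b^2\log n$. Our count needs neither the enumeration nor the assumption, and it also covers the row sums.

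The resulting estimates are themselves known. Bandeira and van Handel (2016) prove a sharper spectral bound, and Tropp (2015) gives an elementary but longer treatment of general sums of independent matrices. Our contribution is the short common derivation of the two estimates, and the proof of the recovery theorem that results.

## 2. Problem Setup

A set of $n\ge2$ nodes is partitioned into clusters $C_1,\dots,C_r$, each of size at least $K$. Let $Y^*_{ij}=1$ if $i$ and $j$ lie in the same cluster, and $Y^*_{ij}=0$ otherwise.

Independently for each pair $i<j$, an error probability $P_{ij}$ is drawn from a fixed distribution on $[0,\frac12]$. Given $P_{ij}$, the observation $A_{ij}$ equals $Y^*_{ij}$ with probability $1-P_{ij}$, and equals $1-Y^*_{ij}$ otherwise. The pair receives a weight $B_{ij}=f(P_{ij})$ for a chosen function $f$, and we set

$$W_{ij}=W_{ji}=(2A_{ij}-1)B_{ij}.$$

The diagonal of $W$ may be generated in the same way, or fixed at any values in $[-b,b]$, where $b$ is the weight bound in Theorem 1.

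The estimator is the solution of

$$\max_{Y}\ \langle W,Y\rangle\quad\text{subject to}\quad Y\in\mathcal S,\quad 0\le Y_{ij}\le1\ \text{ for all } i,j, \tag{1}$$

where $\mathcal S$ is either

$$\mathcal S_{\rm nuclear}=\{Y\in\mathbb R^{n\times n}:\|Y\|_*\le n\}\qquad\text{or}\qquad\mathcal S_{\rm psd}=\{Y\succeq0: Y_{ii}=1\text{ for all }i\}.$$

Here $\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij}$. We write $\|\cdot\|_*$ for the nuclear norm, $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm of a vector, and $\log$ for the natural logarithm.

## 3. Main Result

The following is Theorem 1 of Chen, Lim and Xu (2014), with the constant and the failure probability made explicit.

**Theorem 1.** *Fix $\gamma>0$ and let $c_0=24(\gamma+6)$. In the model of Section 2, suppose that $|B_{ij}|\le b$ almost surely for some $b>0$, and that*

$$\mathbb E\left[\left(\tfrac12-P_{ij}\right)B_{ij}\right]\ \ge\ c_0\left(\frac{b\log n}{K}+\sqrt{\mathbb E[B_{ij}^2]}\,\frac{\sqrt{n\log n}}{K}\right). \tag{2}$$

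*Then, with probability at least $1-n^{-\gamma}$, the matrix $Y^*$ is the unique optimal solution of (1), both for $\mathcal S=\mathcal S_{\rm nuclear}$ and for $\mathcal S=\mathcal S_{\rm psd}$.*

For example, $c_0=384$ gives failure probability at most $n^{-10}$. The weights, the error distribution, $K$ and $r$ may all depend on $n$. The information-theoretic lower bound of Chen, Lim and Xu (2014) is a separate result, which we do not revisit.

## 4. Proofs

### 4.1. Proof of Theorem 1

All the concentration we need comes from the next lemma, which is proved in Section 4.1.1.

**Lemma 1.** *Let $q\ge2$ be an even integer. Let $X$ be a symmetric $n\times n$ random matrix whose entries on and above the diagonal are independent and lie in $[-1,1]$. Suppose that $\mathbb EX_{jk}=0$ and $\mathbb EX_{jk}^2\le q/n$ whenever $j\ne k$. Then, for every node $i$ and every fixed set of nodes $C$,*

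$$\mathbb E\,(X^q)_{ii}\le(2q)^q\qquad\text{and}\qquad\mathbb E\Big(\sum_{j\in C}X_{ij}\Big)^q\le(2q)^q .$$

**Step 1: Bounding the noise.** Put $\theta=\mathbb E[(1-2P_{ij})B_{ij}]\in(0,b]$ and $v=\mathbb E[B_{ij}^2]$. Define $Z$ by

$$W_{ij}=\theta(2Y^*_{ij}-1)+Z_{ij}. \tag{3}$$

All entries of $Z$ are at most $2b$ in absolute value. Those off the diagonal have mean zero and variance at most $v$.

Let $q$ be the least even integer with $q\ge(\gamma+4)\log_2n$, and set

$$\tau=2b+\sqrt{nv/q},\qquad\lambda=4q\tau .$$

Since $q<(\gamma+6)\log_2n<\frac32(\gamma+6)\log n$, condition (2) gives

$$4\lambda=32bq+16\sqrt{nvq}<2c_0\left(b\log n+\sqrt{nv\log n}\right)\le K\theta. \tag{4}$$

The matrix $X=Z/\tau$ satisfies the hypotheses of Lemma 1, and $\|X\|^q\le\operatorname{tr}X^q$ because $q$ is even. Applying Markov's inequality to $q$-th powers, we obtain

$$\|Z\|\le\lambda\qquad\text{and}\qquad\Big|\sum_{j\in C_k}Z_{ij}\Big|\le\lambda\quad\text{for all }i,k, \tag{5}$$

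except with probability at most $(n+nr)2^{-q}\le n^{-\gamma}$. From now on we assume (5).

**Step 2: Splitting the objective.** Let $\Pi$ be the orthogonal projection that averages a vector over each cluster. Thus $\Pi_{ij}=1/|C_k|$ if $i,j\in C_k$, and $\Pi_{ij}=0$ if $i$ and $j$ lie in different clusters. Define

$$M=\lambda\Pi+(I-\Pi)Z(I-\Pi).$$

We show that $Y^*$ maximizes $\langle M,\cdot\rangle$ over $\mathcal S_{\rm nuclear}$, and is the unique maximizer of $\langle W-M,\cdot\rangle$ over $[0,1]^{n\times n}$.

For any vector $x$, the two summands of $Mx$ are orthogonal, so (5) gives

$$|Mx|^2\le\lambda^2|\Pi x|^2+\lambda^2|(I-\Pi)x|^2=\lambda^2|x|^2.$$

Hence $\|M\|\le\lambda$. Also $MY^*=\lambda Y^*$, since $\Pi Y^*=Y^*$. For $Y\in\mathcal S_{\rm nuclear}$, the singular value decomposition of $Y$ therefore yields

$$\langle M,Y\rangle\le\|M\|\,\|Y\|_*\le\lambda n=\langle M,Y^*\rangle. \tag{6}$$

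Next, expand

$$Z-M=Z\Pi+\Pi Z-\Pi Z\Pi-\lambda\Pi .$$

Each of the four terms has entries at most $\lambda/K$ in absolute value. For $Z\Pi$ and its transpose $\Pi Z$, this is the second part of (5). The entries of $\Pi Z\Pi$ are averages of entries of $Z\Pi$, and those of $\Pi$ are at most $1/K$. By (4), every entry of $Z-M$ is thus smaller than $\theta$ in absolute value. By (3), the matrix $W-M$ is then strictly positive where $Y^*_{ij}=1$ and strictly negative where $Y^*_{ij}=0$. Consequently,

$$\langle W-M,Y\rangle<\langle W-M,Y^*\rangle\qquad\text{for all }Y\in[0,1]^{n\times n}\text{ with }Y\ne Y^*. \tag{7}$$

Adding (6) and (7) proves the theorem for $\mathcal S_{\rm nuclear}$. The nuclear norm of a positive semidefinite matrix equals its trace, so $Y^*\in\mathcal S_{\rm psd}\subseteq\mathcal S_{\rm nuclear}$. The theorem therefore holds for $\mathcal S_{\rm psd}$ as well. ∎

#### 4.1.1. Proof of Lemma 1

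Put $i_0=i$. When expanded, each of the two quantities is a sum of terms

$$\mathbb E\prod_{t=1}^qX_{i_{p(t)}\,i_t} \tag{8}$$

over a set of node sequences $(i_1,\dots,i_q)$. For the first quantity, $p(t)=t-1$ and the sequences are those with $i_q=i_0$. For the second, $p(t)=0$ and the sequences are those in $C^q$. In both cases $p(t)<t$.

Call step $t$ *new* if $i_t\notin\{i_0,\dots,i_{t-1}\}$. Let $w_t=q/n$ if step $t$ is new, and $w_t=1$ otherwise.

By independence, (8) is a product of moments $\mathbb EX_{jk}^m$ with $m\ge1$, one for each unordered pair $\{j,k\}$ that occurs. Every such moment is at most $1$ in absolute value. If $j\neq k$, it is also at most $q/n$ in absolute value, because it vanishes for $m=1$ and $|X_{jk}|^m\le X_{jk}^2$ for $m\ge2$. A new step uses an off-diagonal pair that no earlier step has used. Hence (8) is at most $w_1\cdots w_q$ in absolute value.

The weight $w_t$ depends only on $i_0,\dots,i_t$. For fixed $i_0,\dots,i_{t-1}$,

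$$\sum_{i_t=1}^n w_t\le n\cdot\frac qn+t\le2q .$$

Summing $w_1\cdots w_q$ over $i_q$, then $i_{q-1}$, and so on down to $i_1$, gives at most $(2q)^q$. ∎

### 4.2. Independent Ordered Pairs

The calculation of Chen, Lim and Xu (2014) treats all $n^2$ entries of $W$ as independent. Theorem 1 holds under this convention too, with the same constant.

In that case, the bound on (8) remains valid if any factors have their two indices swapped, because a new step still brings in an off-diagonal entry that has not occurred before. So $(2q)^q$ also bounds the expected diagonal entries of $(XX^\top)^{q/2}$ and the $q$-th moments of column sums over $C$. Using $\|X\|^q\le\operatorname{tr}(XX^\top)^{q/2}$, we obtain (5) for both $Z$ and $Z^\top$, except with probability at most $(n+2nr)2^{-q}\le n^{-\gamma}$. Step 2 used the symmetry of $Z$ only to bound the entries of $\Pi Z$, and the column sums now give that bound.

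## References

Bandeira, A. S. and van Handel, R. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44(4), 2016.

Chen, Y., Lim, S. H., and Xu, H. Weighted graph clustering with non-uniform uncertainties. In *ICML*, PMLR 32(2):1566–1574, 2014.

Chen, Y., Sanghavi, S., and Xu, H. Improved graph clustering. *IEEE Transactions on Information Theory*, 60(10), 2014.

Chen, Y. and Xu, J. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *Journal of Machine Learning Research*, 17, 2016.

Füredi, Z. and Komlós, J. The eigenvalues of random symmetric matrices. *Combinatorica*, 1(3):233–241, 1981.

Hajek, B., Wu, Y., and Xu, J. Achieving exact cluster recovery threshold via semidefinite programming. *IEEE Transactions on Information Theory*, 62(5), 2016.

Li, X., Chen, Y., and Xu, J. Convex relaxation methods for community detection. *Statistical Science*, 36(1), 2021.

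Lim, S. H., Chen, Y., and Xu, H. Clustering from general pairwise observations with applications to time-varying graphs. *Journal of Machine Learning Research*, 18(49):1–47, 2017.

Lu, L. and Peng, X. Spectra of edge-independent random graphs. *Electronic Journal of Combinatorics*, 20(4), 2013. arXiv:1204.6207.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

Tropp, J. A. The expected norm of a sum of independent random matrices: An elementary approach. arXiv:1506.04711, 2015.

Vu, V. H. Spectral norm of random matrices. *Combinatorica*, 27(6):721–736, 2007.

Wigner, E. P. On the distribution of the roots of certain symmetric matrices. *Annals of Mathematics*, 67:325–327, 1958.
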